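\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A Corrected Convergence Theorem, with a Short Proof,\\ for an Iteration for Inverse $p$-th Roots of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the convergence theorem of Richters, Lass, Walther, Plessl and K\"uhne for their iteration, with order of expansion $q$, for an inverse $p$-th root of an invertible matrix $A$. The start matrix $B_0$ is assumed to commute with $A$. The theorem is false as stated: for $p=2$, $q=3$, $A=2$ and $B_0=1$, its hypothesis holds but the iterates never move. We replace the hypothesis by a necessary and sufficient condition and give a short proof of convergence to an inverse $p$-th root, with the orders originally claimed, for all $p\ge1$ and $q\ge2$. The condition holds whenever $I-AB_0^p$ has spectral radius at most $1/2$, and the limit is then the principal root if the eigenvalues of $B_0$ are positive. The original statement is recovered unchanged for $p=1$, and for Hermitian positive definite $A$ and $B_0$ when $q\in\{2,4\}$.
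\end{abstract}

\section{Introduction}

Inverting a matrix by repeated multiplication is an idea that goes back to Schulz \cite{schulz}. His quadratically convergent scheme has been extended in two directions. Altman \cite{altman} raised the order of convergence, while Bini, Higham and Meini \cite{bini} and Guo and Higham \cite{guohigham} analyzed the corresponding iteration for inverse $p$-th roots. Such roots are needed, for example, to orthogonalize orbitals in electronic structure calculations.

Richters, Lass, Walther, Plessl and K\"uhne \cite{richters} joined the two directions in one family of iterations with parameters $p$ and $q$. Their main theorem asserts that, for a start matrix commuting with the given matrix, one norm inequality for the initial residual implies convergence to the inverse $p$-th root. The asserted order is $2$ for $p>1$ and $q$ for $p=1$.

That theorem cannot be proved as stated, because it already fails for $1\times1$ matrices. What we prove is a corrected theorem. It covers the same matrices and parameters and gives the same orders of convergence. Its hypothesis is different, and is necessary as well as sufficient for convergence to an inverse $p$-th root, so it includes every instance in which the original conclusion is true. The proof needs no induction over $q$ and no derivatives of matrix functions: both convergence and order are read off from the zero of one scalar polynomial at the origin. We know of no earlier correction, and of no second proof.

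Section~\ref{sec:prev} recalls the earlier results and the statement in question. Section~\ref{sec:main} contains the corrected theorem, followed by explicit conditions on the start matrix. In Section~\ref{sec:ex} we give the counterexamples and then prove the original statement in several cases where it does hold.

\section{Previous Work}\label{sec:prev}

Throughout, $A\in\C^{n\times n}$ is invertible, $p\ge1$ and $q\ge2$ are integers, and $\rho$ denotes the spectral radius. Any $Z$ with $AZ^p=I$ is called an inverse $p$-th root of $A$. One of them is singled out by the following result.

\begin{theorem}[{\cite[Theorem 7.2]{higham}}]\label{thm:principal}
If $A$ has no eigenvalue on the closed negative real axis, then exactly one $p$-th root of $A$ has all its eigenvalues in the sector $|\arg z|<\pi/p$.
\end{theorem}

This is the principal root, and we write $A^{-1/p}$ for its inverse. We also use the standard fact that, if $\rho(M)<\delta$, then $\norm{M}<\delta$ in some induced matrix norm \cite[Lemma 5.6.10]{horn}.

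The iteration of \cite{richters} and its residuals are
\begin{equation}\label{eq:iter}
B_{k+1}=\frac1p\Bigl[(p-1)B_k-\bigl((I-B_k^pA)^q-I\bigr)B_k^{1-p}A^{-1}\Bigr],
\qquad R_k=I-AB_k^p .
\end{equation}
For commuting matrices the inverses cancel, and we understand Eq.~\eqref{eq:iter} in this cancelled form if $B_k$ is singular. For $p=1$ one obtains Altman's method, with $R_{k+1}=R_k^q$. For $q=2$ one obtains the inverse Newton iteration. There $R_{k+1}$ is a convex combination of $R_k^2,\dots,R_k^{p+1}$, so that $\norm{R_0}<1$ forces $R_k\to0$ \cite[Proposition 6.1]{bini}. Positive coefficients also underlie the analysis of Schr\"oder's method in \cite{guolu}. They are not available for Eq.~\eqref{eq:iter} when $p\ge2$ and $q\ge3$.

For general $p$ and $q$, the following is asserted in \cite[Theorem 3.1]{richters}.

\begin{claim}\label{claim}
Suppose that $AB_0=B_0A$ and
\begin{equation}\label{eq:old}
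\norm{R_0^q-\frac1{p^p}\sum_{i=2}^p\binom pi p^{p-i}R_0^{i-1}(I-R_0)^{1-i}(I-R_0^q)^i}_2<1 .
\end{equation}
Then every $B_k$ commutes with $A$, and $B_k\to A^{-1/p}$, with order $2$ if $p>1$ and order $q$ if $p=1$.
\end{claim}

Several of our tools are known. The polynomial form of the iteration and the binomial expansion of the residual appear in \cite{richters}, and we derive them again. Studying a polynomial recurrence for the residual is the method of \cite{altman,bini}. Reducing a matrix iteration to scalar iterations on the eigenvalues, and identifying the limiting root by a continuity argument, are standard techniques; see \cite{guohigham,iannazzo} and \cite[Chapters 4 and 7]{higham}.

It remains to fix the meaning of the order.

\begin{defi}
The iteration has \emph{order} $m$ at $Z$ if $m$ is the largest exponent with the following property: whenever $AB_0=B_0A$ and $B_k\to Z$, there is a constant $C$ such that $\norm{B_{k+1}-Z}_2\le C\norm{B_k-Z}_2^m$ for all $k\ge0$.
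\end{defi}

\section{Reformulation of the Problem}\label{sec:main}

We work with the scalar polynomials
\[
s_q(z)=z+\dots+z^{q-1},\qquad h_q(z)=1+\frac{s_q(z)}p,\qquad f_q(z)=1-(1-z)h_q(z)^p,\qquad g_q(z)=\frac{f_q(z)}z .
\]
Since $(1-z)(1+s_q(z))=1-z^q$, the binomial theorem gives
\begin{equation}\label{eq:f}
f_q(z)=z^q-(1-z)\sum_{i=2}^p\binom pi\Bigl(\frac{s_q(z)}p\Bigr)^i .
\end{equation}
Thus $f_q(z)=z^q$ for $p=1$. For $p>1$ we have $f_q(z)=z^q-\frac{p-1}{2p}z^2+O(z^3)$, and the coefficient of $z^2$ is nonzero for every $q\ge2$. Hence $f_q$ has a zero at the origin of multiplicity exactly
\[
m=\begin{cases}q,&p=1,\\ 2,&p>1.\end{cases}
\]
In particular, $g_q(0)=0$. We write $f_q^{\circ k}$ for the $k$-th iterate of $f_q$ and put
\[
\Omega=\{z\in\C: f_q^{\circ k}(z)\to0\}.
\]
Our replacement for Claim~\ref{claim} reads as follows.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ be invertible, let $p\ge1$ and $q\ge2$, and suppose that $AB_0=B_0A$. Then all iterates $B_k$ of Eq.~\eqref{eq:iter} commute with $A$, and the following are equivalent.
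\begin{enumerate}
\item[(a)] The sequence $B_k$ converges to an inverse $p$-th root $Z$ of $A$.
\item[(b)] There is a $c<1$ such that $\norm{g_q(R_k)}_2\le c$ for all sufficiently large $k$.
\item[(c)] Every eigenvalue of $R_0$ lies in $\Omega$.
\end{enumerate}
When they hold, the order at $Z$ is $2$ if $p>1$ and $q$ if $p=1$.
\end{theorem}

\begin{rem}\label{rem:gap}
Condition (b) is what the argument in \cite{richters} actually needs. It differs from Eq.~\eqref{eq:old} in two ways. First, inserting $s_{q+1}(z)=z(1-z^q)/(1-z)$ into Eq.~\eqref{eq:f}, with $q+1$ in place of $q$, shows that Eq.~\eqref{eq:old} says
\begin{equation}\label{eq:old2}
\norm{g_{q+1}(R_0)}_2<1 .
\end{equation}
The index is shifted because a geometric sum acquires one term too many between Eqs.~(3.5) and (3.6) of \cite{richters}. Second, the bound is assumed there only for $k=0$ but is used for every $k$. Section~\ref{sec:scalar} shows that removing just one of these discrepancies is not enough.
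\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B_k$ commutes with $A$, then $I-R_k^q=(I+s_q(R_k))AB_k^p$, and Eq.~\eqref{eq:iter} becomes
\begin{equation}\label{eq:rec}
B_{k+1}=B_k\,h_q(R_k),\qquad\text{whence}\qquad R_{k+1}=f_q(R_k)=R_k\,g_q(R_k).
\end{equation}
By induction, every $B_k$ is a polynomial in $A$ and $B_0$, so all these matrices commute. The eigenvalues of $R_k$ are the numbers $f_q^{\circ k}(z)$, where $z$ runs through the eigenvalues of $R_0$.

(a)$\Rightarrow$(b). We have $R_k\to0$, and so $g_q(R_k)\to g_q(0)I=0$.

(b)$\Rightarrow$(c). Eventually $\norm{R_{k+1}}_2\le c\norm{R_k}_2$, so $R_k$ and its eigenvalues tend to zero.

(c)$\Rightarrow$(a). As $g_q$ has no constant term, there is a $\delta>0$ such that, in every induced norm, $\norm R\le\delta$ implies $\norm{g_q(R)}\le1/2$. By (c), $\rho(R_j)<\delta$ for some $j$. Choose an induced norm with $\norm{R_j}<\delta$. Then $\norm{R_{k+1}}\le\norm{R_k}/2$ for all $k\ge j$, and hence $\sum_k\norm{h_q(R_k)-I}<\infty$. The products $B_k=B_0h_q(R_0)\cdots h_q(R_{k-1})$ therefore converge to some $Z$, and $I-AZ^p=\lim R_k=0$.

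To find the order, let $\psi(x)=x\,h_q(1-x^p)$. Then $\psi(1)=1$ and
\[
(1-\psi(x))\bigl(1+\psi(x)+\dots+\psi(x)^{p-1}\bigr)=1-\psi(x)^p=f_q(1-x^p).
\]
At $x=1$ the right-hand side has a zero of multiplicity exactly $m$, and the second factor on the left equals $p$. So $\psi(x)-1=(x-1)^mv(x)$ for a polynomial $v$ with $v(1)\ne0$. The limit $Z$ commutes with every $B_k$, and $R_k=I-(Z^{-1}B_k)^p$. Thus Eq.~\eqref{eq:rec} gives $Z^{-1}B_{k+1}=\psi(Z^{-1}B_k)$, that is,
\begin{equation}\label{eq:err}
B_{k+1}-Z=(B_k-Z)^m\,Z^{1-m}\,v(Z^{-1}B_k).
\end{equation}
The last factor is bounded, so the order is at least $m$. Now take $B_0=x_0Z$ with a scalar $x_0\ne1$ close to $1$. Then $B_k=x_kZ$ with $1\ne x_k\to1$, and $|x_{k+1}-1|/|x_k-1|^m\to|v(1)|\ne0$. This excludes every larger exponent.
\end{proof}

The proof of the theorem is complete. We now supplement it with explicit subsets of $\Omega$ and with a criterion for the limit to be principal. For $p=1$, the set $\Omega$ is the open unit disc and the limit is $A^{-1}$. The other values of $p$ are covered by the next result.

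\begin{prop}\label{prop:start}
Let $p\ge2$ and $q\ge2$. Then $\Omega$ contains
\begin{enumerate}
\item[(i)] the disc $|z|\le1/2$, on which $|g_q(z)|\le0.95$;
\item[(ii)] the interval $(-1,1/2]$;
\item[(iii)] every $x\in(0,2^{-1/q}]$ with $|g_{q+1}(x)|<1$;
\item[(iv)] the interval $(-1,1)$, provided that $f_q>-1$ on $[0,1]$. This proviso holds if $q\le4$.
\end{enumerate}
Suppose that $AB_0=B_0A$, that each eigenvalue of $R_0$ falls under one of these cases, and that the eigenvalues of $B_0$ are real and positive. Then $A^{-1/p}$ is defined and $B_k\to A^{-1/p}$.
\end{prop}

\begin{proof}
(i) Put $\varepsilon=2^{1-q}\le1/2$. On the disc, $|z^{q-1}|\le\varepsilon$ and $|s_q(z)|\le1-\varepsilon$. Since $(1-z)s_q(z)=z(1-z^{q-1})$, Eq.~\eqref{eq:f} yields
\[
g_q(z)=z^{q-1}-(1-z^{q-1})\sum_{i=2}^p\binom pi p^{-i}s_q(z)^{i-1}.
\]
Using $\binom pi p^{-i}\le1/i!\le\frac12\,3^{2-i}$ and summing the geometric series, we get
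\[
|g_q(z)|\le\varepsilon+(1+\varepsilon)\frac{3(1-\varepsilon)}{2(2+\varepsilon)}\le\varepsilon+0.9\,(1-\varepsilon)\le0.95 .
\]
So $f_q$ maps the disc into itself, and its iterates tend to zero uniformly there.

(ii) For $-1<x<0$, the alternating sum satisfies $x\le s_q(x)<0$. By Bernoulli's inequality with exponent $p/2$, we have $(1+x/2)^2\le(1+x/p)^p\le h_q(x)^p<1$. Hence
\[
x<f_q(x)\le\tfrac14x^2(3+x)\le\tfrac12 .
\]
An orbit starting in $(-1,-1/2)$ thus increases as long as it stays there. It cannot stay forever, since $f_q$ has no fixed point in $(-1,0)$. So it enters $[-1/2,1/2]$, and (i) applies.

(iii) For $0<x<1$, Eq.~\eqref{eq:f} and the inequality $h_{q+1}(x)\ge h_q(x)>0$ give
\begin{equation}\label{eq:pos}
f_{q+1}(x)\le f_q(x)\le x^q .
\end{equation}
Under the assumptions of (iii), it follows that $-1<-x<f_q(x)\le1/2$, and (ii) applies.

(iv) By Eq.~\eqref{eq:pos}, an orbit starting in $(1/2,1)$ drops to a value at most $1/2$ after finitely many steps. By the proviso this value exceeds $-1$, and (ii) applies. If $q\le4$, then on $[0,1]$ we have
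\[
1-f_q(x)\le w(x):=(1-x)e^{x+x^2+x^3},\qquad w'(x)=x(1+x-3x^2)e^{x+x^2+x^3}.
\]
The maximum of $w$ is attained in $(3/4,4/5)$, where $w<e^2/4<2$. This proves the proviso.

For the last assertion, Theorem~\ref{thm:main} provides a limit $Z$. Let $\zeta$ be an eigenvalue of $Z$. Its eigenspace contains a common eigenvector of $A$ and $B_0$, because the three matrices commute. Applying Eq.~\eqref{eq:rec} to this vector gives
\[
\zeta=b\,P(z),\qquad P(z)=\prod_{k\ge0}h_q\bigl(f_q^{\circ k}(z)\bigr),
\]
where $b>0$ is an eigenvalue of $B_0$ and $z$ is an eigenvalue of $R_0$. Iterating $1-f_q(z)=(1-z)h_q(z)^p$ shows that $(1-z)P(z)^p=1$.

In cases (ii)--(iv) the orbit stays in $(-1,1)$. There $s_q>-1$ and hence $h_q>0$, so $P(z)>0$. In case (i) the product converges uniformly on the disc, so $P$ is continuous with $P(0)=1$. It is therefore the principal branch of $(1-z)^{-1/p}$. In every case $|\arg\zeta|<\pi/(2p)$. The eigenvalues of $A=Z^{-p}$ then lie in the open right half-plane, and $Z=A^{-1/p}$ by Theorem~\ref{thm:principal}.
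\end{proof}

\section{Examples and Consequences}\label{sec:ex}

All examples below are exact and can be checked by hand. They extend to every dimension by taking multiples of the identity.

\subsection{The Scalar Case}\label{sec:scalar}

We begin with the failure of Claim~\ref{claim}. In the first example the iterates do not approach any inverse root, although Eq.~\eqref{eq:old} holds at every step.

\begin{example}\label{ex:one}
Let $p=2$, $q=3$, $A=2$ and $B_0=1$, so that $R_0=-1$. The left-hand side of Eq.~\eqref{eq:old} is
\[
\bigl|(-1)^3-\tfrac14\cdot(-1)\cdot2^{-1}\cdot2^2\bigr|=\tfrac12<1 .
\]
However, Eq.~\eqref{eq:iter} gives $B_1=\frac12\bigl[1-((-1)^3-1)\cdot\frac12\bigr]=1$. Hence $B_k=1\ne2^{-1/2}$ for all $k$.
\end{example}

The same happens for all $p\ge2$ and $q\ge3$. Choose $\omega\ne1$ with $\omega^{q-1}=1$, and let $A=1-\omega$ and $B_0=1$. For odd $q$ one can take $A=2$. Since $s_q(\omega)=0$, all iterates equal $1$. On the other hand, $s_{q+1}(\omega)=\omega$, and so $g_{q+1}(\omega)=g_2(\omega)$. From
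\[
f_2'(z)=(1+1/p)\,z\,(1+z/p)^{p-1},\qquad f_2(1)=1,
\]
we see that $g_2(\omega)$ is a convex combination of $\omega,\omega^2,\dots,\omega^p$ with positive weights. As $\omega\ne\omega^2$, it follows that $|g_2(\omega)|<1$, and Eq.~\eqref{eq:old2} holds.

One might hope to rescue the claim by correcting the index, or by requiring $\norm{R_0}_2<1$ in addition. The next example rules out both changes, even when they are made together.

\begin{example}\label{ex:two}
Let $p\ge2$, let $q$ be odd, and suppose that $f_q\le-1$ somewhere in $[0,1]$. This is so for every odd $q\ge17$: then $s_q(0.9)\ge s_{17}(0.9)>7$, which gives
\[
1-f_q(0.9)>0.1\,(1+7/p)^p\ge0.1\cdot4.5^2>2 .
\]
Choose $y\in(0,1)$ with $f_q(y)=-1$. Proposition~\ref{prop:start}(i) shows that $y>1/2$. Since $f_q(1)=1$, there is an $x\in(y,1)$ with $f_q(x)=y$. For $A=1-x\in(0,1)$ and $B_0=1$, the residuals are
\[
x,\quad y,\quad -1,\quad -1,\quad\dots,
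\]
because $s_q(-1)=0$. They do not tend to zero, although $|R_0|<1$ and $|g_q(R_0)|=y/x<1$.

Eq.~\eqref{eq:old2} holds as well. Indeed, $h_{q+1}(x)\le(1+1/p)h_q(x)$, and so
\[
1-f_{q+1}(x)\le e\,(1-y)<e/2<1+x .
\]
Together with Eq.~\eqref{eq:pos}, this gives $-x<f_{q+1}(x)<x$.
\end{example}

Consequently, for $p\ge2$ and odd $q$, the proviso in Proposition~\ref{prop:start}(iv) is also necessary. Moreover, the radius $1/2$ in (i) cannot be raised to $2/3$ for all $p$ and $q$. The reason is that $f_q(2/3)\to1-e^2/3<-1$ as $p,q\to\infty$, so the point $y$ above can be taken below $2/3$ for large $p$ and large odd $q$.

Finally, no condition on the residuals alone can guarantee that the limit is principal.

\begin{example}\label{ex:three}
For $p\ge2$ and any $q\ge2$, let $A=1$ and $B_0=e^{2\pi i/p}$. Then $R_k=0$ for all $k$, and Eq.~\eqref{eq:old} holds. But $B_k=B_0\ne A^{-1/p}$ for all $k$.
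\end{example}

\subsection{The Matrix Case}

The applications in \cite{richters} concern positive definite matrices. For these, a substantial part of the original statement survives.

\begin{cor}\label{cor}
Claim~\ref{claim} is true, with Eq.~\eqref{eq:old} unchanged, in each of the following situations:
\begin{enumerate}
\item[(1)] $p=1$;
\item[(2)] $A$ and $B_0$ are Hermitian positive definite, $q$ is even, and $f_q>-1$ on $[0,1]$, which includes $q\in\{2,4\}$ with arbitrary $p$;
\item[(3)] $A$ and $B_0$ are Hermitian positive definite, and the eigenvalues of $R_0$ lie in $(-1,2^{-1/q}]$.
\end{enumerate}
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:old2}, every eigenvalue $x$ of $R_0$ satisfies $|g_{q+1}(x)|<1$. For $p=1$ this says $|x|^q<1$, so $x\in\Omega$ and Theorem~\ref{thm:main} applies.

Now let $p\ge2$. In situation (3), each $x$ falls under case (ii) or (iii) of Proposition~\ref{prop:start}. In situation (2), the matrix $AB_0^p$ is Hermitian positive definite, so $x$ is real and $x<1$. If $x\le-1$, then
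\[
s_{q+1}(x)=(1+x)(x+x^3+\dots+x^{q-1})\ge0 .
\]
This gives $f_{q+1}(x)\le x$ and hence $g_{q+1}(x)\ge1$, a contradiction. Thus $x\in(-1,1)$, and case (iv) applies. In both situations $B_k\to A^{-1/p}$ by Proposition~\ref{prop:start}. Commutativity and the order follow from Theorem~\ref{thm:main}.
\end{proof}

Proposition~\ref{prop:start}(iv) also gives a start matrix that needs no test. If $A$ is Hermitian positive definite and $q\le4$, then $B_0=\alpha I$ with $\alpha>0$ and $\alpha^p\rho(A)<2$ leads to $A^{-1/p}$ for every $p$.

\section{Conclusion}

The convergence theorem of \cite{richters} is true as stated for $p=1$. It is false for every $p\ge2$, and for $q\ge3$ it remains false even if any inverse $p$-th root is accepted as the limit. Theorem~\ref{thm:main} replaces it: for a commuting start matrix, the iteration converges to an inverse $p$-th root exactly when the eigenvalues of $R_0$ are attracted to zero by $f_q$. The condition $\rho(R_0)\le1/2$ is sufficient for all $p$ and $q$. The orders of convergence announced in \cite{richters} are correct, and they follow from the single identity in Eq.~\eqref{eq:err}.

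\end{document}
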